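# The Number of Breakpoints in Isotonic Spline Regression by Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rote solves isotonic $L_1$ regression by a dynamic program whose intermediate objects are convex functions with at most $n$ breakpoints. We determine what happens to these functions when the fitted sequence is interpolated linearly between equally spaced knots. With a knot at every third point, unit weights, and integer data between $0$ and $n$, the worst-case number of breakpoints is $2^{\Theta(\sqrt n)}$. The upper bound holds for every convex piecewise linear dynamic program with $n$ stages and one real state variable, provided that the coefficients coupling successive states are bounded integers and the other data are polynomially bounded integers.

**2012 ACM Subject Classification** Theory of computation → Dynamic programming; Theory of computation → Linear programming

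**Keywords and phrases** Isotonic regression, monotone splines, lower bounds, shadows of polytopes

## 1 Problem Statement: Isotonic $L_1$ Regression with Fewer Knots

For an integer $q\ge1$, the *knot spacing*, we study the following problem:

> Given $n=qm$ numbers $a_1,\dots,a_n$ with weights $w_i>0$, find a sequence $z_0\le z_1\le\dots\le z_n$ that is linear between successive multiples of $q$ and minimizes
> $$\sum_{i=1}^n w_i\,|z_i-a_i|.$$

The indices $0,q,\dots,mq$ are the *knots*, and they delimit $m$ *segments*. Monotone splines of this kind are a standard tool in median regression [4].

Let $f_k(x)$ be the smallest error on the first $k$ segments under the condition $z_{qk}=x$. This is a convex piecewise linear function. For $q=1$ we have ordinary isotonic regression, and Rote [9, Lemma 1] shows that all breakpoints of $f_k$ are data values. His $O(n\log n)$ algorithm keeps the breakpoints in a priority queue. The general method of constructing such functions one after the other is called *convexity dynamic programming* [9, Section 12].

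## 2 Our Results

For $q>1$, the state is still a single number and the functions are still convex. One might therefore expect the method to remain efficient, at least for small integer data. It does not.

- For $q=2$ and unit weights, there are at most $4n$ breakpoints (Proposition 10).
- For $q=3$, unit weights, and data in $\{0,\dots,n\}$, the worst case is $2^{\Theta(\sqrt n)}$. For data in $\{0,\dots,U\}$ with $U\ge n$, it is $2^{\Theta(\min\{n,\,\sqrt n+\log U\})}$ (Theorem 9).
- For every $q\ge3$, with integer data and weights of size $O(n^3)$, the worst case is $2^{\Theta(\sqrt{m\log q})}$ up to factors polynomial in $n$ (Theorems 8 and 11).

Theorem 8, the upper bound, is not specific to regression. It covers arbitrary convex piecewise linear costs between successive states, in terms of the size of their integer coefficients. As a consequence, the long numbers in the exponential shadow of the Klee–Minty cube [2] are unavoidable (Section 10).

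The square root has a simple explanation. One segment can double a family of breakpoints, at the price of enlarging the region that it occupies. To make room for $d$ doublings, we start with a region of size $2^{-\Theta(d)}$. Before each doubling, this region must be moved by a distance comparable to its size. With small integers, such a precise movement takes up to $\Theta(d)$ segments, so we need $\Theta(d^2)$ segments in total.

Our lower bounds concern the functions $f_k$, and hence every algorithm that lists their breakpoints. They are not lower bounds for finding one optimal solution, which is a linear programming problem. Earlier work is discussed in Section 11.

## 3 The General Recursion

We consider recursions of the form

$$f_0(x)=0,\qquad f_k(x)=\min_{u}\bigl(f_{k-1}(u)+\varphi_k(u,x)\bigr)\quad(k=1,\dots,m).\tag{1}$$

Each *link* $\varphi_k$ is a convex piecewise linear function on a closed, possibly unbounded polygon, and is $+\infty$ elsewhere. We assume throughout that no $f_k$ takes the value $-\infty$ or is identically $+\infty$. Then the $f_k$ are convex and piecewise linear, and finite minima in (1) are attained [8, Section 19].

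In the regression problem, number the data of segment $k$ locally from $1$ to $q$. Its link is

$$\varphi_k(u,x)=\sum_{j=1}^q w_j\,|v_j-a_j|\quad\text{for }u\le x,\qquad\text{where } v_j=\frac{(q-j)u+jx}{q}.\tag{2}$$

## 4 The Staircases $\Gamma_k$

We represent $f_k$ by the graph of its subdifferential,
$$\Gamma_k=\{(x,t): t\in\partial f_k(x)\}.$$
We call $x$ the *position* and $t$ the *slope*. The set $\Gamma_k$ is an increasing staircase curve. Each linear piece of $f_k$ gives a horizontal piece of $\Gamma_k$, and each breakpoint gives a vertical piece. A point where two pieces meet is a *corner*.

A *chain* is a set of points that can be ordered so that both coordinates increase strictly. A piece contains at most one point of a chain. Thus, if $f_k$ is finite everywhere and has $N$ breakpoints, a chain in $\Gamma_k$ has at most $2N+1$ points.

We say that $(u,s)\to(x,t)$ is a *transition* of stage $k$ if $(-s,t)\in\partial\varphi_k(u,x)$. This notion depends only on the link.

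▶ **Lemma 1.**

(a) *A point $(x,t)$ lies on $\Gamma_k$ if and only if there is a transition $(u,s)\to(x,t)$ with $(u,s)\in\Gamma_{k-1}$.*

(b) *Any two transitions $(u,s)\to(x,t)$ and $(u',s')\to(x',t')$ of the same stage satisfy*
$$(x-x')(t-t')\ \ge\ (u-u')(s-s').\tag{3}$$

**Proof.** We have $t\in\partial f_k(x)$ if and only if $(0,t)$ is a subgradient of $f_{k-1}(u)+\varphi_k(u,x)$ at $(u,x)$ for some $u$. For polyhedral convex functions, the subdifferential of a sum is the sum of the subdifferentials [8, Theorem 23.8]. This gives (a). Adding the two subgradient inequalities for $\varphi_k$ between $(u,x)$ and $(u',x')$ gives (b). ◀

For the link (2), transitions can be described by *forces* $y_j\in[-w_j,w_j]$, where $y_j=w_j$ if $v_j>a_j$ and $y_j=-w_j$ if $v_j<a_j$. The subgradients are the vectors
$$\sum_j y_j\Bigl(1-\frac jq,\ \frac jq\Bigr)+\mu\,(1,-1),$$
with $\mu\ge0$, and $\mu=0$ if $u<x$. Hence $(u,s)\to(x,t)$ is a transition if and only if $u\le x$ and there are forces such that

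$$t=s+\sum_j y_j,\qquad s+\sum_j\Bigl(1-\frac jq\Bigr)y_j\le0\quad\text{with equality if }u<x.\tag{4}$$

## 5 Levers and Folds

In this section and the next, $q=3$ and all weights are $1$. The inequality in (4) becomes

$$3s+2y_1+y_2\le0,\quad\text{with equality if }u<x.\tag{5}$$

We will follow a finite set of points through the recursion. Most data values are one of two constants, *lo* and *hi*. They will lie weakly below and weakly above all fitted values $v_j$ that occur, so they permit the forces $+1$ and $-1$, respectively. At most one data value per segment is different. It acts as the *pivot* of a lever.

We describe points relative to a number $A$, the *base*. A *mark* $(\xi,\sigma)$ stands for the point $(A+\xi,\frac13+\sigma)$ on the current staircase.

▶ **Lemma 2.** *By appending segments, we can apply each of the following operations to all marks simultaneously, provided that all marks satisfy the stated condition.*

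- Stretch *(one segment): if $\xi\le1$ and $|\sigma|\le\frac23$, replace $(\xi,\sigma)$ by $(-2\xi,-\sigma/2)$.*
- Squeeze *(three segments): if $\xi\le2$ and $|\sigma|\le\frac13$, replace it by $(-\xi/2,-2\sigma)$.*
- Shifted stretch *(two segments): if $\xi\le1$ and $|\sigma|\le\frac13$, replace it by $(-2\xi,-(\sigma+1)/2)$.*
- Fold *(two segments): if $\xi<0$ and $-1\le\sigma<0$, replace it by the two marks $(\xi,\sigma)$ and $(-2\xi,-\sigma/2)$.*

*A fold keeps the base, and the other operations raise it by $3$.*

**Proof.** We use six types of segments. In the following table, $u=A+\xi$.

| type | $(a_1,a_2,a_3)$ | $s$ | $(y_1,y_2,y_3)$ | $x$ | $t$ |
|---|---|---|---|---|---|
| 1 | (hi, hi, lo) | $\frac13+\sigma$ | $(-1,-1,1)$ | $A+\xi$ | $-\frac23+\sigma$ |
| 2 | (hi, lo, lo) | $-\frac23+\sigma$ | $(-1,1,1)$ | $A+\xi$ | $\frac13+\sigma$ |
| 3 | ($A+1$, hi, lo) | $\frac13+\sigma$ | $(-\frac{3\sigma}2,-1,1)$ | $A+3-2\xi$ | $\frac13-\frac\sigma2$ |
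| 4 | (lo, $A+2$, hi) | $-\frac23+\sigma$ | $(1,-3\sigma,-1)$ | $A+3-\frac\xi2$ | $-\frac23-2\sigma$ |
| 5 | ($A+1$, lo, hi) | $-\frac23+\sigma$ | $(\frac{1-3\sigma}2,1,-1)$ | $A+3-2\xi$ | $\frac13-\frac{\sigma+1}2$ |
| 6a | ($A$, lo, hi) | $\frac13+\sigma$ | $(-1,1,-1)$ | $A+\xi$ | $-\frac23+\sigma$ |
| 6b | ($A$, lo, hi) | $\frac13+\sigma$ | $(-1-\frac{3\sigma}2,1,-1)$ | $A-2\xi$ | $-\frac23-\frac\sigma2$ |

Rows 6a and 6b are two transitions of the same segment. A stretch is a segment of type 3. A squeeze is the sequence 1, 4, 2, a shifted stretch is 1, 5, and a fold is 6, 2.

Every row satisfies $t=s+y_1+y_2+y_3$. In rows 1, 2, and 6a we have $x=u$, and the left side of (5) is $3\sigma-2$, $3\sigma-3$, and $3\sigma$, respectively. This is nonpositive wherever the row is used. In row 6a, the force $y_1=-1$ is permitted because $\xi<0$.

In the other rows, the left side of (5) is zero, and $v_j=a_j$ at the pivot. The condition on $\xi$ gives $u\le x$, and the condition on $\sigma$ puts the force at the pivot in $[-1,1]$. Now apply Lemma 1a. ◀

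## 6 The Example

A fold needs all marks in the negative quadrant, but it leaves them on both sides of the origin. We must therefore translate them before folding again. To achieve a tiny translation, we magnify one coordinate, add $1$ to it, and undo the magnification.

▶ **Lemma 3.** *Let $\ell\ge1$ be odd, and suppose that the marks form a chain with $|\xi|,|\sigma|\le\frac14\,2^{-\ell}$. With $8\ell+3$ segments, we obtain a chain of twice as many marks with $|\xi|,|\sigma|\le\frac52\,2^{-\ell}$. An integer base remains an integer.*

**Proof.** The construction has three steps.

*Step 1.* Stretch $\ell$ times, which keeps $|\xi|\le\frac14$. Lower the base by $1$, so that $\xi$ increases by $1$. Then squeeze $\ell$ times. During the squeezes, $|\xi|\le\frac54$, and throughout the step, $|\sigma|\le\frac18$. Thus Lemma 2 applies. The net effect is to add $(-2)^{-\ell}=-2^{-\ell}$ to $\xi$.

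*Step 2.* Squeeze $\ell$ times, which keeps $|\sigma|\le\frac14$. Apply one shifted stretch, after which $|\sigma|\le\frac58$, and then $\ell-1$ stretches. Throughout, $|\xi|\le\frac58$. The net effect is to add $-2^{-\ell}$ to $\sigma$.

*Step 3.* Both coordinates now lie between $-\frac54\,2^{-\ell}$ and $-\frac34\,2^{-\ell}$. Fold. We get one chain in the open negative quadrant and one in the open positive quadrant. Their union is a chain.

The steps use $4\ell$, $4\ell+1$, and $2$ segments. ◀

▶ **Theorem 4.** *Let $q=3$, $d\ge1$, and $n=3m\ge48d^2$. There are data in $\{0,\dots,n\}$ with unit weights for which $f_m$ has at least $2^{d-1}$ breakpoints.*

**Proof.** We apply Lemma 3 for $\ell=4d-3,4d-7,\dots,1$. Each application establishes the hypothesis of the next, because $\frac52\,2^{-\ell}\le\frac14\,2^{-(\ell-4)}$. Together they use $16d^2-5d$ segments.

At least $5d$ segments remain, and we spend them at the beginning. The point $(0,0)\in\Gamma_0$ is the mark $(0,-\frac13)$ for the base $A=0$. At least $5d$ stretches turn it into a mark $(0,\sigma)$ with $|\sigma|\le2^{-5d}$. This suffices for the first application. We end with a chain of $2^d$ points on $\Gamma_m$, and hence with at least $2^{d-1}$ breakpoints.

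It remains to fix lo and hi. Every transition that we used belongs to a sequence of transitions from $(0,0)$ to a final mark. Positions never decrease along such a sequence. The final positions are at most $3(m-2)+\frac54<n$, since the last fold keeps the base. All fitted values therefore lie in $[0,n]$, and we can take $\mathrm{lo}=0$ and $\mathrm{hi}=n$. Each pivot is an integer and equals one of the fitted values. ◀

### 6.1 Moving a Single Data Value

The breakpoints also show up in the optimal error. Let $E(a)$ be this error when the last data value $a_n$ of the example is replaced by $a$. Then $E(a)=\min_x\bigl(g(x)+|x-a|\bigr)$, where $g(x)=f_m(x)-|x|$ is the convex function obtained by omitting the last term.

At the position $x_0$ of a final mark, $g$ has the subgradient $\tau=-\frac23+\sigma$. Half of the marks have $0<\sigma\le\frac5{16}$, and thus $|\tau|<1$. For these,
$$g(x)+|x-a|\ge g(x_0)+\tau(a-x_0),$$
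with equality at $x=a=x_0$. So $\tau\in\partial E(x_0)$. For $d\ge2$, the function $E$ therefore has at least $2^{d-2}$ breakpoints.

### 6.2 Larger Data Values

With more precise data, we can translate positions directly.

▶ **Proposition 5.** *Let $q=3$, $d\ge1$, and $m\ge10d+2$. There are data in $\{0,\dots,64^dn\}$ with unit weights for which $f_m$ has at least $2^{d-1}$ breakpoints.*

**Proof.** Start as before, with $m-10d$ stretches. We perform one round for each $\varepsilon=64^{-d},\dots,64^{-1}$. A round starts with a chain satisfying $|\xi|\le\varepsilon$ and $|\sigma|\le\frac18$.

A squeeze followed by a shifted stretch subtracts $\frac12$ from $\sigma$. Raising the base by $2\varepsilon$ puts $\xi$ in $[-3\varepsilon,-\varepsilon]$. We fold and stretch three times. After these ten segments, the chain has doubled and satisfies $|\xi|\le48\varepsilon$ and $|\sigma|\le\frac5{64}$.

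The positions again stay in $[0,n]$, and all data are multiples of $64^{-d}$. Multiplying the data by $64^d$ preserves the number of breakpoints. ◀

## 7 Carrying a Corner through the Recursion (1)

We turn to the upper bound and return to general links. Let $q\ge2$ and $M\ge1$ be integers. A link $\varphi$ has *type $(q,M)$* if there is a finite arrangement of lines
$$\alpha u+\beta x=\gamma,\qquad \alpha,\beta,\gamma\in\mathbb Z,\quad|\alpha|,|\beta|\le q,\quad|\gamma|\le M,$$
such that the domain of $\varphi$ is a union of closed two-dimensional cells, and $\varphi$ is affine on each of them, with an integer gradient in $[-M,M]^2$.

If the regression data and weights are integers of absolute value at most $U$, then $q$ times the link (2) has type $(q,q^2U)$. Scaling the objective in this way does not affect the number of breakpoints.

### 7.1 Branches

Let $e$ be a closed edge of the arrangement that lies in the domain. In the relative interior of $e$, the subdifferential $\partial\varphi$ is a fixed point, segment, or ray $e^*$ parallel to $(\alpha,\beta)$. The endpoints of $e^*$ are gradients of adjacent cells. Let $(g_1,g_2)$ be one of them. At the endpoints of $e$, the subdifferential still contains $e^*$.

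Suppose that $\alpha\beta\ne0$. The conditions $(u,x)\in e$ and $(-s,t)\in e^*$ say that $(u,s)$ lies in a certain closed axis-parallel rectangle, possibly unbounded or degenerate, and that

$$x=\frac{-\alpha u+\gamma}{\beta},\qquad t=\frac{-\beta s+\alpha g_2-\beta g_1}{\alpha}.\tag{6}$$

We call the map $(u,s)\mapsto(x,t)$ on this rectangle a *branch*. It gives a transition at every point of its domain, whether or not that point lies on the staircase.

▶ **Lemma 6.** *Every corner $(x,t)$ of $\Gamma_k$ satisfies one of the following conditions with respect to the arrangement of $\varphi_k$.*

(a) *$x$ is the second coordinate of a vertex, or $x=\gamma/\beta$ for a line with $\alpha=0$.*

(b) *$t$ is the second entry of the gradient of a cell.*

(c) *$(x,t)$ is the image of a corner of $\Gamma_{k-1}$ under a branch.*

**Proof.** Take a transition $(u,s)\to(x,t)$ with $(u,s)\in\Gamma_{k-1}$. If $(u,x)$ is a vertex, (a) holds. If it is interior to a cell, (b) holds. Otherwise it lies in the relative interior of an edge $e$. If $\alpha=0$, then (a) holds. If $\beta=0$, or if $(-s,t)$ is an endpoint of $e^*$, then (b) holds.

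In the remaining case, $(u,s)$ is interior to the domain of a branch. If it were not a corner, $\Gamma_{k-1}$ would contain a short horizontal or vertical open segment through it. By Lemma 1a, the branch would map this segment to a horizontal or vertical open segment of $\Gamma_k$ through $(x,t)$. This is impossible at a corner. ◀

### 7.2 Blocks of Stages

We say that a number has *level $h$* if it can be written as $P/D$ with integers $1\le D\le(3q)^h$ and $|P|\le(3q)^hM$. It then also has every larger level. The numbers in Lemma 6a and 6b have level $2$ by Cramer's rule, and so do the finite side coordinates of the domain of a branch.

Both maps in (6), and their inverses, have the form

$$v\mapsto\frac{\kappa v+\lambda}{\nu}\tag{7}$$

with integers $1\le|\kappa|,|\nu|\le q$ and $|\lambda|\le2qM$. Such a map takes a number of level $h$ to one of level $h+1$. For $K\ge1$, it also takes $[-KM,KM]$ into $[-3qKM,3qKM]$.

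Fix an integer $b\ge1$, and put
$$Q=(3q)^{2b},\qquad\delta=\frac1{2Q^3}.$$
A *block* consists of at most $b$ successive stages. A *route* through the block is a composition of branches, one from each stage. It acts on each coordinate by a map (7) with integer coefficients and $1\le|\kappa|,|\nu|\le q^b$. Its domain is a closed rectangle whose finite side coordinates have level $b+1$. Since $b+1\le2b$, these coordinates have denominator at most $Q$ and absolute value at most $QM$.

A point can have exponentially many images under the routes of a block. The next lemma shows that only a few of them can be close together.

▶ **Lemma 7.** *Suppose that three routes through a block map the same point $(u,s)$ to points $(x_i,t_i)$ with $x_1<x_2<x_3$ and $t_1<t_2<t_3$. Then*

(a) *$x_3-x_1\ge\delta$ and $t_3-t_1\ge\delta$;*

(b) *$|u|\le QM$ and $|s|\le QM$.*

**Proof.** Applying (3) stage by stage shows that it also holds for any two routes, at arbitrary points of their domains. This inequality and the properties of routes listed above are symmetric in position and slope. It is therefore enough to treat positions.

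(a) Assume that $x_3-x_1<\delta$. Let $J$ be the open interval of radius $1/(2Q^2)$ around $u$. It contains at most one fraction with denominator at most $Q$.

The difference between the position maps of routes 1 and 2 has the form $(\kappa v+\lambda)/\nu$ with integer coefficients, $|\kappa|\le Q$, and $1\le|\nu|\le Q$. At $v=u$, its absolute value is positive and less than $\delta<1/Q$. Hence $\kappa\ne0$, and the root $u_0=-\lambda/\kappa$ satisfies $|u-u_0|<\delta Q$. Thus $u_0\in J$.

The same argument applies to routes 2 and 3, and it must produce the same fraction. So all three position maps take $u_0$ to a common value $x_0$. We have $u_0\ne u$ because $x_1\neq x_2$, and consequently $x_0\ne x_2$.

The point $(u_0,s)$ lies in all three domains. Otherwise a side coordinate between $u$ and $u_0$ would be a second fraction in $J$ with denominator at most $Q$. We can therefore compare route 2 at $(u,s)$ with route $i$ at $(u_0,s)$. Inequality (3) gives
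$$(x_2-x_0)(t_2-t_i)\ge0\qquad\text{for }i=1,3.$$
The first factor is nonzero, and the second takes both signs. This is a contradiction.

(b) If $|u|>QM$, the domain of route 2 contains a horizontal ray starting at $(u,s)$. Route 2 maps the points $(u',s)$ of this ray to points $(x',t_2)$ with unbounded $x'$. Comparing with routes 1 and 3 at $(u,s)$ gives $(x'-x_i)(t_2-t_i)\ge0$ for $i=1,3$. This means $x_1\le x'\le x_3$, a contradiction. ◀

## 8 Counting the Breakpoints

▶ **Theorem 8.** *If all links in (1) have type $(q,M)$ with $q\ge2$, then $f_m$ has at most*
$$2^{O(\sqrt{m\log q})}\,q^{14}M^2$$
*breakpoints. The constant in the exponent is absolute.*

**Proof.** Divide the stages into $L=\lceil m/b\rceil$ blocks. Call a set of corners of one staircase a *cluster* if $(x-x')(t-t')<\delta^2$ for any two of its members. After $i$ blocks, let $N_i$ be the number of corners and $C_i$ the largest size of a cluster. Initially, $N_0=C_0=0$.

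A corner at the end of a block is *fresh* if one of its coordinates has level $2b$. There are at most $3Q^2M$ numbers of this level, and an axis-parallel line contains at most two corners. Hence there are at most
$$F=12Q^2M$$
fresh corners.

Trace any other corner backwards through the block by Lemma 6. Cases (a) and (b) cannot occur, since they would give this corner a coordinate of level $b+1$. So it is the image, under a route, of a corner at the beginning of the block. We choose one such corner as its *parent*.

Two corners that share a coordinate are consecutive on the staircase. Therefore, among any five corners in staircase order, the first, third, and fifth form a chain. Lemma 7 now has two consequences.

(i) A parent has at most four children in any one cluster.

(ii) A parent outside the square $[-QM,QM]^2$ has at most four children altogether.

By (3), the parents of the non-fresh members of a cluster form a cluster. With (i), we get $C_i\le4C_{i-1}+F$, and hence
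$$C_i\le4^iF.$$

The children of parents inside $[-QM,QM]^2$ lie in $[-Q^2M,Q^2M]^2$. Partition the range of $x+t$ on this square into at most $9Q^5M$ half-open intervals of length $\delta$. Since the staircase is monotone, the corners belonging to one interval form a cluster. With (ii), we obtain
$$N_i\ \le\ 4N_{i-1}+9Q^5M\,C_i+F\ \le\ 4N_{i-1}+120\cdot4^iQ^7M^2.$$
Therefore
$$N_L\le120\,L\,4^L\,(3q)^{14b}M^2.$$
The choice $b=\bigl\lceil\sqrt{m/\log_2(3q)}\,\bigr\rceil$ proves the theorem. ◀

▶ **Theorem 9.** *For isotonic spline regression with $q=3$, unit weights, and data in $\{0,\dots,U\}$, where $U\ge n$, the maximum number of breakpoints of $f_m$ is*
$$2^{\Theta(\min\{n,\ \sqrt n+\log U\})}.$$

**Proof.** Theorem 4 gives the lower bound $2^{\Omega(\sqrt n)}$. When $\log U$ exceeds a sufficiently large multiple of $\sqrt n$, Proposition 5 gives $2^{\Omega(\min\{n,\log U\})}$.

Theorem 8 gives the upper bound $2^{O(\sqrt n)}U^2$. Moreover, each arrangement consists of only four lines. By Lemma 6, one stage turns $N$ corners into $O(N+1)$ corners, which gives the upper bound $2^{O(n)}$. ◀

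## 9 Other Knot Spacings

For $q=2$, the only lever has two equal arms, and it magnifies nothing.

▶ **Proposition 10.** *For $q=2$ and integer weights with sum $W$, each $f_k$ has at most $4W$ breakpoints.*

**Proof.** By (4), all slopes lie in $[-W,W]$. We show by induction that the linear pieces have slopes in $\frac12\mathbb Z$.

On a horizontal piece of $\Gamma_k$, choose $(x,t)$ such that $x\notin\{a_1,a_2\}$ and neither $x$ nor $2a_1-x$ is a breakpoint of $f_{k-1}$. Take a transition to this point from $(u,s)\in\Gamma_{k-1}$, and apply (4). If $u=x$, then $t=s\pm w_1\pm w_2$. If $u=2a_1-x$, then $t=-s\pm w_2$. In both cases $s$ is the slope of a linear piece of $f_{k-1}$. Otherwise $t=\pm w_1/2\pm w_2$. ◀

Longer levers make the translations faster, to the extent allowed by Theorem 8.

▶ **Theorem 11.** *For every $q\ge3$ and every $m$ above an absolute constant, there are integer data and weights of size $O(n^3)$ for which $f_m$ has $2^{\Omega(\min\{m,\sqrt{m\log q}\})}$ breakpoints.*

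**Proof.** A base is now a pair of integers $(A,B)$, and a mark $(\xi,\sigma)$ stands for $(A+\xi,B+\sigma)$. Changing the base translates the marks by an integer vector. We will keep $|\xi|,|\sigma|\le2q$ and $B=O(q^2)$. We use three kinds of segments.

*Adjustment.* The first $q-1$ data values are hi with weight $K$, and the last is lo with weight $(q-1)K+c$. For $s\le K$ and $|c|<2K$, (4) gives the transition $(u,s)\to(u,s+c)$. With $K=O(q^2)$, we can thus set $B$ as required below without changing the marks.

*Lever.* Let $1\le p<q$ and $\rho=(q-p)/p$. Point $p$ has value $A+2pq$ and weight $2q^2$. All other points are hi with weight $q$. We first adjust $B$ to $B_p=\sum_{j\ne p}(q-j)$. The force $y_p=-q\sigma/(q-p)$ then gives equality in (4), and we get a transition to
$$x=A+2q^2-\rho\xi,\qquad t=B_p-q(q-1)-\sigma/\rho.$$
Here $u\le x$ because $\xi\le2pq$. Relative to the new integer base, the mark is $(-\rho\xi,-\sigma/\rho)$.

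*Fold.* Use the same segment with pivot value $A$, and adjust $B$ to $B_p+2q(q-p)$. For $\xi,\sigma<0$, condition (4) holds both for
$$x=A+\xi,\quad y_p=-2q^2,$$
and for
$$x=A-\rho\xi,\quad y_p=-2q^2-q\sigma/(q-p).$$
Relative to a common new base, we get the marks $(\xi,\sigma)$ and $(-\rho\xi,-\sigma/\rho)$. We take $p=\lfloor q/2\rfloor$, so that $1\le\rho\le2$.

Start with the base and the single mark both equal to $(0,0)$. We perform one round for each $\varepsilon=6^{-d},\dots,6^{-1}$, beginning with a chain that satisfies $|\xi|,|\sigma|\le\varepsilon$. Put $r=q-1$, let $\ell$ be the least integer with $r^\ell\varepsilon\ge1$, and set $D=\lfloor r^\ell\varepsilon\rfloor+1$. Then $D\le r$ and $\varepsilon<Dr^{-\ell}\le2\varepsilon$.

Apply $\ell$ levers with $p=1$, add $(-1)^{\ell+1}D$ to $\xi$, and apply $\ell$ levers with $p=q-1$. This subtracts $Dr^{-\ell}$ from $\xi$. With the two kinds of levers exchanged, we do the same for $\sigma$. Both coordinates now lie in $[-3\varepsilon,0)$. A fold doubles the chain and leaves $|\xi|,|\sigma|\le6\varepsilon$.

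The rounds use $O(d+d^2/\log q)$ segments in total, so we can take $d=\Omega(\min\{m,\sqrt{m\log q}\})$. Unused segments are filled with adjustments for $c=0$. All weights are $O(q^3)$. As in Theorem 4, we can take $\mathrm{lo}=0$ and $\mathrm{hi}=O(mq^2)$. ◀

## 10 Shadows of Polytopes

Call a full-dimensional polytope in the variables $x_0,\dots,x_m$ *sequential* if each of its defining inequalities involves only one variable or two successive variables. We consider its *shadow* under the projection $\mathbf x\mapsto(x_m,\mathbf c\cdot\mathbf x)$.

▶ **Corollary 12.** *Let $C$ be a sufficiently large constant. If the inequalities and $\mathbf c$ consist of integers of absolute value at most $C$, the maximum number of vertices of this shadow of a sequential polytope is $2^{\Theta(\sqrt m)}$.*

**Proof.** The lower boundary of the shadow is the graph of $f_m$ for links that are linear on their domains. No $f_k$ takes the value $-\infty$: that would require a nonzero recession direction of the first $k$ links with $x_k=0$, which would extend by zeros to a recession direction of the polytope. Apply Theorem 8 to $\mathbf c$ and to $-\mathbf c$.

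For the lower bound, we modify the example of Theorem 4. Replace each term $|v_j-a_j|$ by $v_j$ for a lo value and by $-v_j$ for a hi value. For a pivot, use $-v_j$ together with the constraint $v_j\le a_j$. A pivot can then exert any force $y_j\ge-1$ when $v_j=a_j$, and the force $-1$ when $v_j<a_j$. All transitions in the table remain valid.

Subtract the current base from each variable, and restrict the result to $[-2,2]$. The marks satisfy these bounds strictly. After multiplication by $3$, all coefficients are bounded integers. The polytope is full-dimensional, because lowering the $k$-th position in one of our transition sequences by $(m+1-k)\eta$, for small $\eta>0$, makes all inequalities strict. The chain of $2^d$ marks gives $\Omega(2^d)$ vertices. ◀

## 11 Other Constructions

The doubling by a fold goes back to the Klee–Minty cube [5], and it is an instance of the deformed products of Amenta and Ziegler [1]. Murty [7] and Goldfarb [3] gave parametric linear programs with exponentially many breakpoints. Obtaining a small translation by conjugating a unit translation with a scaling is also a familiar device, known for example from the Baumslag–Solitar groups.

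The closest earlier result is due to Gärtner, Helbling, Ota, and Takahashi [2]. They show that the $m$-dimensional Klee–Minty cube, which is sequential, has a shadow with $2^m$ vertices. They project onto the last coordinate and the vector $\mathbf c=(\varepsilon^{3(m-1)},\dots,\varepsilon^3,0)$, whose entries need up to $\Theta(m)$ bits. When the numbers are restricted to be polynomially bounded, their construction yields only polynomially many vertices.

Theorem 8 shows that long numbers are necessary: for bounded $q$, obtaining $2^{\Omega(m)}$ breakpoints requires $\log M=\Omega(m)$. Theorem 4 shows that small numbers nevertheless allow superpolynomial growth. We know of no earlier superpolynomial lower bound or subexponential upper bound for recursion (1) with small integers.

The restriction to one state variable is essential. The Goldfarb cube, in the version of [1, Section 4.3], couples three successive variables with bounded coefficients. Its projection onto the last two coordinates has $2^m$ vertices.

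Kolmogorov, Pock, and Rolínek [6] also carry out dynamic programming on subgradients. Their convex links penalize the difference $x-u$ in the manner of total variation. In that setting the number of breakpoints stays linear, as it does in [9].

We have not tried to optimize the constants in the exponents. It also remains open how many pieces can occur for the $L_2$ error with small integer data. Our upper bound does not cover that case, because the transitions no longer act separately on position and slope.
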